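# The Price of Pareto Optimality in Agnostic Learning with Multiple Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic learning with multiple objectives (ALMO) comes with two guarantees: the worst-case mixture of the losses generalizes at the usual rate, and its population minimizer, if unique, is Pareto-optimal. We determine how many examples a learner needs to obtain both properties at once. We consider $p\ge3$ bounded losses with joint Rademacher complexity at most $\sqrt{d/m}$, proper learners, constant confidence and small tolerances, in the worst case over problems.

Excess agnostic loss $\epsilon$ alone takes $O(d/\epsilon^2)$ examples. Being also within $\eta$ of the Pareto frontier takes $\Theta(dp^2/(\epsilon\eta)^2)$, even for strictly convex losses. The best common rate is therefore $\sqrt p\,(d/m)^{1/4}$. If we only ask that no loss exceed that of some Pareto-optimal hypothesis by more than $\eta\ge\epsilon$, the sample complexity is
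$$\Theta\left(\frac{d\,p^2}{\epsilon^2}\left(\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}\right)^2\right).$$
A new randomized selection rule attains this bound, and no fixed monotone scalarization does.

## 1 Motivation

A model trained against several objectives $\mathcal L_1,\dots,\mathcal L_p$ is usually expected to meet two requirements. It should do well on its least favorable objective, and it should not give up performance on the others for nothing.

Cortes et al. [2020] address both in the ALMO framework, which minimizes $\max_{\lambda\in\Lambda}\sum_k\lambda_k\mathcal L_k$. Their Theorems 2 and 3 give Rademacher complexity bounds for this loss, and their Proposition 1 shows that a unique minimizer is Pareto-optimal. Súkeník and Lampert [2022] reduced the dependence of the bounds on the number of objectives to $\sqrt{\ln p/m}$. However, the proposition concerns the exact population minimizer, which a learner does not have. Can the generalization bounds be strengthened to say that the *learned* hypothesis is also nearly Pareto-optimal?

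Earlier work points to a difficulty. Súkeník and Lampert show that every empirically Pareto-optimal hypothesis is nearly as good, on all objectives, as a truly Pareto-optimal one, provided that the frontier meets every positive ray. They also show that the conclusion can fail without this assumption. Martinez et al. [2020] propose the Pareto-optimal minimax classifier as a target for group fairness. Diana et al. [2021] observe that its lexicographic refinement is unstable under estimation error, and relax the definition accordingly. To our knowledge, the sample complexity of the joint requirement was not known.

We determine it up to absolute constants. The first answer is a product law: the excess agnostic loss $\epsilon$ and the distance $\eta$ to the frontier can be guaranteed together exactly when $\epsilon\eta\gtrsim p\sqrt{d/m}$. Thus the dependence on $p$ goes from logarithmic to polynomial. Moreover, no learner that keeps the $m^{-1/2}$ rate has a worst-case distance to the frontier tending to zero. A small change of $\Lambda$ makes ALMO optimal for this task.

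The answer is different for the one-sided criterion of Súkeník and Lampert. There, the factor $p/\eta$ drops to $p\ln(1/\eta)/\ln\ln(1/\eta)$, with no assumption on the shape of the frontier. This is our main technical result. No choice of $\Lambda$ achieves it.

Section 2 defines the criteria. Section 3 states the sample complexities and the lower bounds, and Section 4 gives the matching algorithms. The longer proofs are in Appendix A.

## 2 Learning Scenario

A *problem* consists of a hypothesis set $\mathcal H$ and losses $\ell_1,\dots,\ell_p$ with values in $[0,1]$. Predictions may be vectors. The learner knows the problem, receives $m$ examples drawn i.i.d. from an unknown distribution $\mathcal D$, may use randomness, and returns an element of $\mathcal H$.

We write $\mathcal L(h)$ and $\widehat{\mathcal L}(h)$ for the vectors of expected and empirical losses. Inequalities between vectors are coordinatewise. We ignore measurability questions and consider only cases where the sets $\mathcal L(\mathcal H)$ and $\widehat{\mathcal L}(\mathcal H)$ are closed, as they are in all our examples.

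For a closed subset $\Lambda$ of the simplex $\Delta_p$, the agnostic loss and its excess are
$$\mathcal L_\Lambda(h)=\max_{\lambda\in\Lambda}\langle\lambda,\mathcal L(h)\rangle,\qquad \mathrm{Agn}(h)=\mathcal L_\Lambda(h)-\min_{h'\in\mathcal H}\mathcal L_\Lambda(h').$$
We take $\Lambda=\Delta_p$, except in the upper bounds, which hold for every $\Lambda$.

A problem has *complexity at most $d$* if, for every $m$ and every sample of size $m$,
$$\mathbb E_{\boldsymbol\sigma}\left[\sup_{h\in\mathcal H,\,k\in[p]}\Big|\frac1m\sum_{i=1}^m\sigma_i\ell_k(h(x_i),y_i)\Big|\right]\le\sqrt{\frac dm},\tag{1}$$
where the $\sigma_i$ are independent uniform signs. If each base loss class has Rademacher complexity at most $\sqrt{d_0/m}$, then (1) holds with $d=O(d_0+\ln p)$. By symmetrization and Markov's inequality, with probability at least $7/8$,
$$\sup_{h\in\mathcal H}\|\mathcal L(h)-\widehat{\mathcal L}(h)\|_\infty\le\zeta:=16\sqrt{d/m}.\tag{2}$$
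In particular, $O(d/\epsilon^2)$ examples suffice for $\mathrm{Agn}\le\epsilon$.

### 2.1 Proximity to the Pareto-Optimal Frontier

Let $\mathcal P$ be the set of Pareto-optimal hypotheses, that is, those $h$ for which $\mathcal L(h')\le\mathcal L(h)$ implies $\mathcal L(h')=\mathcal L(h)$. By compactness, every $h$ admits some $h^*\in\mathcal P$ with $\mathcal L(h^*)\le\mathcal L(h)$. We use three measures of inefficiency:
$$\begin{aligned}
\mathrm{Gap}(h)&=\sup\{\|\mathcal L(h)-\mathcal L(h')\|_\infty:\ \mathcal L(h')\le\mathcal L(h)\},\\
\mathrm{Dist}(h)&=\inf_{h^*\in\mathcal P}\|\mathcal L(h)-\mathcal L(h^*)\|_\infty,\\
\mathrm{Exc}(h)&=\inf_{h^*\in\mathcal P}\max_{k}\big(\mathcal L_k(h)-\mathcal L_k(h^*)\big).
\end{aligned}$$
The first is the largest improvement available for free, and the second is the distance to the frontier. The third is the Pareto excess studied by Súkeník and Lampert. All three vanish on $\mathcal P$, and $0\le\mathrm{Exc}\le\mathrm{Dist}\le\mathrm{Gap}$.

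A still weaker requirement, common in Pareto set identification [Auer et al., 2016], is that no hypothesis improve *all* objectives by more than $\epsilon$. This follows from $\mathrm{Agn}\le\epsilon$, but it only approximates weak Pareto optimality.

For $X\in\{\mathrm{Gap},\mathrm{Dist},\mathrm{Exc}\}$, a hypothesis is *$X$-good* if $\mathrm{Agn}(h)\le\epsilon$ and $X(h)\le\eta$. A learner is *$X$-good* if, for every $\mathcal D$, its output is $X$-good with probability at least $3/4$. Let $m_X$ be the least sample size at which every problem with $p$ losses and complexity at most $d$ has an $X$-good learner.

## 3 Learning Guarantees and Lower Bounds

**Throughout, $p\ge3$, $d\ge1$ and $\epsilon,\eta\in(0,10^{-9}]$.** Implied constants are absolute unless stated otherwise, and we have not optimized them. Let $\psi(\eta)=\ln(1/\eta)/\ln\ln(1/\eta)$.

**Theorem 1.** *The sample complexities satisfy*
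$$m_{\mathrm{Gap}}\asymp m_{\mathrm{Dist}}\asymp\frac{d\,p^2}{\epsilon^2\eta^2},\qquad\text{and, if }\epsilon\le\eta,\qquad m_{\mathrm{Exc}}\asymp\frac{d\,p^2\,\psi(\eta)^2}{\epsilon^2}.$$

The upper bounds are Proposition 5 and Theorem 8. The lower bounds are the next two theorems, in which the hard problem depends on $p,d,\epsilon,\eta$.

**Theorem 2.** *[See Appendix A.2.] Each of the following holds for some problem of complexity at most $d$ whose hypothesis set is a polytope and whose losses are strictly convex.*

*(a) Every Dist-good learner needs $\Omega(dp^2/(\epsilon\eta)^2)$ examples.*

*(b) Every Exc-good learner needs $\Omega(dp^2/\epsilon^2)$ examples.*

The agnostic solution of these problems is unique, so Proposition 1 of Cortes et al. applies to them. In the construction for (a), one objective is always the worst, and an increase of order $\epsilon\eta/p$ in it buys a decrease of order $\eta$ in any other. The distribution hides a saving of that size, which can be collected only by favoring one unknown objective.

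Repeating the idea on nested scales gives a stronger bound for Exc, at the cost of convexity.

**Theorem 3.** *[See Appendix A.3.] There is a problem of complexity at most $d$, with finite $\mathcal H$, on which every Exc-good learner needs $\Omega(dp^2\psi(\eta)^2/\epsilon^2)$ examples.*

The product law does not depend on specially designed losses.

**Corollary 4.** *[See Appendix A.4.] Fix margin losses $\phi_1,\dots,\phi_p\colon[-1,1]\to[0,1]$ such that $1,\phi_1,\dots,\phi_p$ are linearly independent. There is $c>0$, depending on these losses, with the following property. For all $d\ge1/c$ and $\epsilon,\eta\le c$, some binary classification problem with losses $\phi_k(yh(x))$ and complexity at most $d$ requires $cd/(\epsilon\eta)^2$ examples of every Dist-good learner.*

For instance, this covers the normalized zero-one, hinge and cross-entropy losses, three of the losses in the experiments of Cortes et al.

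## 4 Algorithms

### 4.1 Regularizing the Mixture Weights

For Gap and Dist, it suffices to run ALMO with $\Lambda$ shrunk towards the uniform weights. This is a form of the classical augmented Chebyshev scalarization [Steuer and Choo, 1983], and the proof is the usual bounded trade-off argument [Geoffrion, 1968]. What is new is its optimality.

**Proposition 5.** *Let $\tau=\epsilon/4$ and $\Lambda'=(1-\tau)\Lambda+\tau\mathbf 1/p$. If $m\ge d\,(128p/(\epsilon\eta))^2$, then minimizing $\widehat{\mathcal L}_{\Lambda'}$ is Gap-good.*

*Proof.* Here $\zeta\le\epsilon\eta/(8p)$. On the event (2), any empirical minimizer $h$ minimizes $\mathcal L_{\Lambda'}=(1-\tau)\mathcal L_\Lambda+\frac\tau p\sum_k\mathcal L_k$ up to $2\zeta$. Comparing with a minimizer of $\mathcal L_\Lambda$ gives $(1-\tau)\mathrm{Agn}(h)\le\tau+2\zeta$, so $\mathrm{Agn}(h)\le\epsilon$. If $\mathcal L(h')\le\mathcal L(h)$, then
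$$\tfrac\tau p\|\mathcal L(h)-\mathcal L(h')\|_\infty\le\mathcal L_{\Lambda'}(h)-\mathcal L_{\Lambda'}(h')\le2\zeta,$$
so $\mathrm{Gap}(h)\le\eta$. □

### 4.2 Limits of Scalarization

A *scalarization rule* minimizes $\Phi(\widehat{\mathcal L}(h))$, where $\Phi$ is a coordinatewise non-decreasing map from $[0,1]^p$ to a totally ordered set. The map may depend on $p,d,m,\epsilon,\eta$, but not otherwise on the problem or the sample. The rule succeeds on a sample if all its minimizers are good. Examples include ALMO with any set of mixture weights, and lexicographic minimax.

**Theorem 6.** *[See Appendix A.5.] A scalarization rule that is Exc-good on all problems of complexity at most $d$ needs $\Omega(dp^2/(\epsilon\eta)^2)$ examples.*

Such rules therefore gain nothing from the one-sided criterion.

### 4.3 Randomized Selection

Every empirical loss vector has a truly Pareto-optimal point almost below it, but the learner does not know which. We treat this unknown assignment as the move of an adversary.

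Let $V\subset[0,1]^p$ be finite, let $v_0\in V$ and $s>0$, and let $T,q$ be positive integers. In the *descent game*, the learner picks $x\in V$ with $x\le v_0+Ts\mathbf 1$. Simultaneously, the adversary picks a map $f\colon V\to V$ with $f(v)\le v+s\mathbf 1$ for all $v$. The learner wins if
$$x\le f(v)+(Ts+1/q)\mathbf 1\quad\text{for some }v\in V.\tag{3}$$

**Lemma 7.** *[See Appendix A.6.] For every $q\ge16$ there is $T=T(p,q)=O(p\ln q/\ln\ln q)$ such that, for all $V,v_0,s$, the learner has a mixed strategy that wins with probability at least $7/8$ against every $f$.*

The bound does not depend on $|V|$. The factor $\ln\ln q$ is gained by using the VC dimension of orthants as well as the number of grid points.

**Algorithm 1.** Set $q=\lceil2/\eta\rceil$, $T=T(p,q)$ and $s=3\zeta$.

1. Let $v_0$ be the empirical loss vector of a minimizer of $\widehat{\mathcal L}_\Lambda$.
2. Choose a finite $\zeta$-net $V\subseteq\widehat{\mathcal L}(\mathcal H)$ for $\|\cdot\|_\infty$ that contains $v_0$. For each $v\in V$, fix $h_v$ with $\widehat{\mathcal L}(h_v)=v$.
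3. Draw $x$ from an optimal strategy of the descent game, and return $h_x$.

Step 3 is a finite linear program, but we make no claim of computational efficiency.

**Theorem 8.** *Let $\epsilon\le\eta$. Algorithm 1 is Exc-good as soon as $m\ge d\,(96(T+1)/\epsilon)^2$, a quantity that is $O(dp^2\psi(\eta)^2/\epsilon^2)$.*

*Proof.* Here $(3T+3)\zeta\le\epsilon/2$. Fix a sample satisfying (2). For each $v\in V$, choose $h_v^*\in\mathcal P$ with $\mathcal L(h_v^*)\le\mathcal L(h_v)$, and let $f(v)\in V$ be within $\zeta$ of $\widehat{\mathcal L}(h_v^*)$. Then
$$f(v)\le\mathcal L(h_v^*)+2\zeta\mathbf 1\le v+3\zeta\mathbf 1.$$
So $f$ is a legal move, and it does not depend on the draw of $x$. With probability at least $7/8$, (3) holds for some $v$, and then
$$\mathcal L(h_x)\le x+\zeta\mathbf 1\le\mathcal L(h_v^*)+\big((3T+3)\zeta+1/q\big)\mathbf 1\le\mathcal L(h_v^*)+\eta\mathbf 1.$$
Moreover, $x\le v_0+3T\zeta\mathbf 1$ gives $\mathrm{Agn}(h_x)\le(3T+2)\zeta\le\epsilon$. The overall success probability is at least $(7/8)^2>3/4$. □

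## 5 Conclusion

We determined how far the generalization guarantees of ALMO can be extended to include Pareto optimality. Closeness to the frontier multiplies the worst-case sample size $d/\epsilon^2$ by $(p/\eta)^2$, and ALMO with shrunken weights is optimal. The one-sided criterion, for $\epsilon\le\eta$, multiplies it by $(p\,\psi(\eta))^2$, and attaining this requires going beyond scalarization.

Two questions remain open. For convex problems, our bounds for Exc differ by the factor $\psi(\eta)^2$. We also do not know an efficient implementation of Algorithm 1.

## Broader Impact

Minimax training is often justified by the claim that it causes no unnecessary harm to any objective. Our results show that a sample large enough to control the worst objective can be far too small to support that claim.

## A Proofs of Theorems

We use symmetrization, the lemmas of Massart and Sauer, and the inequalities of Hoeffding and McDiarmid in their standard forms [Mohri et al., 2012].

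### A.1 Hiding a Small Saving

The lower bounds share one statistical device, the $\chi^2$ method for a sparse mixture [Ingster and Suslina, 2003]. Let $\Omega$ be a finite set, and let $\delta>0$ satisfy
$$\delta^2\max\{10,\ln|\Omega|\}\le1/256.\tag{4}$$
Define
$$N_0=\max\{10^4,|\Omega|,\lceil e^d\rceil\},\quad N=N_0|\Omega|,\quad a=\tfrac1{16}\sqrt{d/\ln N_0},\quad\theta=\delta/a.$$
Since $1\ge d/\ln N_0\ge1/\max\{10,\ln|\Omega|\}$, we have $a\le1/16$ and $\theta\le1$. Partition $[N]$ into blocks $J_\omega$, $\omega\in\Omega$, of size $N_0$.

An example is a label $\xi\in\{\pm1\}^N$, and a hypothesis is a constant prediction $w$. The losses have the form
$$\ell_k(w,\xi)=g_k(w)\quad(k<p),\qquad\ell_p(w,\xi)=g_p(w)+a\langle\alpha(w),\xi\rangle,\tag{5}$$
where $g_k\in[0,3/8]$ for $k<p$, $g_p\in[1/2,3/4]$ and $\|\alpha(w)\|_1\le1$. The last loss is always the largest, so $\mathcal L_\Lambda=\mathcal L_p$.

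Let $\mathcal D_0$ be uniform. Under $\mathcal D_j$, $j\in[N]$, the coordinates are independent, $\xi_j$ has mean $-\theta$, and the others have mean zero. Thus $\mathcal L_p(w)=g_p(w)-\delta\alpha_j(w)$ under $\mathcal D_j$. Given a criterion $X$, say that $w$ *serves* $\omega$ if it is $X$-good under $\mathcal D_j$ for some $j\in J_\omega$.

**Lemma 9.** *A problem of the form (5) has complexity at most $d$. If no hypothesis serves more than $\frac23|\Omega|$ elements, then every $X$-good learner needs $m>d/(512\delta^2)$.*

*Proof.* By Massart's lemma and $2N\le N_0^3$, the left side of (1) is at most
$$\frac3{4\sqrt m}+a\sqrt{\frac{2\ln(2N)}m}\le\Big(\frac34+\frac{\sqrt6}{16}\Big)\sqrt{\frac dm}\le\sqrt{\frac dm}.$$

Let $Q_\omega$ be the average of $\mathcal D_j^m$ over $j\in J_\omega$. Under $\mathcal D_0^m$, the likelihood ratios of the $\mathcal D_j^m$ are independent, with mean $1$ and second moment $(1+\theta^2)^m$. Hence $\chi^2(Q_\omega\|\mathcal D_0^m)\le e^{m\theta^2}/N_0$. For any bias $\theta\in[0,1]$, this gives
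$$m\theta^2\le\tfrac12\ln N_0\quad\Longrightarrow\quad\mathrm{TV}(Q_\omega,\mathcal D_0^m)\le\tfrac12N_0^{-1/4}\le\tfrac1{20}.\tag{6}$$
For $\theta=\delta/a$, the premise reads $m\le d/(512\delta^2)$. In that case the success probability of a learner with output $\widehat w$, averaged over $j\in[N]$, is at most
$$\frac1{|\Omega|}\sum_\omega\Pr_{Q_\omega}[\widehat w\text{ serves }\omega]\le\frac1{|\Omega|}\sum_\omega\Pr_{\mathcal D_0^m}[\widehat w\text{ serves }\omega]+\frac1{20}\le\frac23+\frac1{20}<\frac34.\qquad\square$$

### A.2 Proof of Theorem 2

**Construction.** Let $n=p-1$ and $\Omega=[n]$. Take $W=16\eta$ for (a) and $W=1/40$ for (b). Set $\gamma=1000\epsilon$ and $\delta=6\gamma W/n$, so that (4) holds.

The hypotheses are the triples $w=(t,b,\alpha)$ with
$$t\in[0,\tfrac18],\quad b\in[0,1]^n,\quad\sum_kb_k=\frac n2,\quad\alpha\in\Delta_N,\quad b_k\ge\sum_{j\in J_k}\alpha_j\ \text{ for all }k.$$
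Let $R(w)=(\epsilon W/n)\|w\|_2^2$, which lies in $[0,\epsilon]$. In (5), take $\alpha(w)=\alpha$ and
$$g_k(w)=\tfrac14-t-Wb_k+R(w)\quad(k\le n),\qquad g_p(w)=\tfrac12+\gamma t+R(w).$$
The term $R$ makes every loss strictly convex. Fix $k\in[n]$ and $j\in J_k$, and work under $\mathcal D_j$.

**The frontier.** We claim that every Pareto-optimal $w$ has $t>1/16$ or $b_k=1$.

Suppose that $t\le1/16$ and $b_k<1$. Put $\rho=1-\alpha_j$, so that $\rho\ge1-b_k>0$. Define $b'_k=1$ and, for $i\ne k$,
$$b'_i=b_i-(1-b_k)\frac{b_i}{n/2-b_k}.$$
Then $b'\in[0,1]^n$ and $\sum_ib'_i=n/2$. The last fraction is at most $1$, and for $n\ge4$ it is at most $1/(n/2-1)$. So it is always at most $4/n$, and $b_i'\ge b_i-4\rho/n$ for all $i$.

Let $w'=(t+5W\rho/n,\,b',\,e_j)$. It is feasible, because $5W/n\le1/16$. Apart from the term $R$, passing from $w$ to $w'$ lowers each $\mathcal L_i$, $i\le n$, by at least $W\rho/n$. It lowers $\mathcal L_p$ by $\delta\rho-5\gamma W\rho/n=\gamma W\rho/n$.

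All coordinates lie in $[0,1]$ and $\|w-w'\|_1\le5\rho$, so $|R(w)-R(w')|\le10\epsilon W\rho/n$. This is smaller than both decreases. Hence $w'$ strictly dominates $w$, which proves the claim.

**The agnostic constraint.** A hypothesis with $t=0$ and $\alpha=e_j$ has $\mathcal L_p\le\frac12-\delta+\epsilon$. So $\mathrm{Agn}(w)\ge\gamma t-\epsilon$, and a good $w$ has $t\le1/500$.

The average of the first $n$ losses is $\bar{\mathcal L}=\frac14-t-\frac W2+R$. If $w$ is good and $w^*$ has $t^*>1/16$, then $\bar{\mathcal L}(w)-\bar{\mathcal L}(w^*)>1/20>2\eta$. Therefore every Pareto-optimal $w^*$ with $\mathcal L(w)\le\mathcal L(w^*)+2\eta\mathbf 1$ has $b_k^*=1$.

**Counting.** In case (a), a good $w$ is within $2\eta$ of such a $w^*$ in every loss. Since $\mathcal L_k-\bar{\mathcal L}=W(\frac12-b_k)$, we get $W(1-b_k)\le4\eta$, that is, $b_k\ge3/4$.

In case (b), the inequality $\mathcal L_k(w)\le\mathcal L_k(w^*)+2\eta$ gives $W(1-b_k)\le t+\epsilon+2\eta\le1/160$. Again $b_k\ge3/4$.

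Since $\sum_kb_k=n/2$, at most $2n/3$ indices have $b_k\ge3/4$. Lemma 9 gives $m>d/(512\delta^2)$, with $\delta\asymp\epsilon\eta/p$ in case (a) and $\delta\asymp\epsilon/p$ in case (b). □

### A.3 Proof of Theorem 3

**Construction.** Let $K$ be the largest integer with $(3K)^K<1/(4\eta)$. Then $K\ge6$ and $K\asymp\psi(\eta)$. Set
$$B=3K,\qquad r=\lfloor(p-1)/2\rfloor\ge p/4,\qquad\Omega=[r]\times[B],\qquad\delta=12\epsilon/(rK).$$
Condition (4) holds.

A word $u$ over $[B]$ names a $B$-adic interval $[u^-,u^+]\subseteq[0,1]$ of length $B^{-|u|}$. One such interval contains another exactly when its word is a prefix of the other word. A *state* is a tuple $\mathbf u=(u_1,\dots,u_r)$ of words of length at most $K$, and we write $|\mathbf u|=\sum_i|u_i|$. A state is *$(i,\beta)$-marked* if $u_i$ ends with the letter $\beta$ or has length $K$.

The hypotheses are the pairs $(\mathbf u,j)$ such that $\mathbf u$ is $\omega$-marked, where $J_\omega$ is the block containing $j$. In (5), take $\alpha=e_j$ and
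$$g_{2i-1}=\frac{1-u_i^-}4,\qquad g_{2i}=\frac{u_i^+}4\quad(i\le r),\qquad g_p=\frac12+\frac\delta2|\mathbf u|.$$
If $p$ is even, the remaining loss is zero. Work under $\mathcal D_{j^*}$, with $j^*\in J_{(i,\beta)}$.

**The frontier.** Consider a hypothesis $(\mathbf u,j)$ with $j\ne j^*$. Obtain $\mathbf u'$ by appending $\beta$ to $u_i$ if $|u_i|<K$, and let $\mathbf u'=\mathbf u$ otherwise. Then $(\mathbf u',j^*)$ is a hypothesis. Its first $p-1$ losses are no larger, and its last loss is smaller by at least $\delta/2$. So every Pareto-optimal hypothesis has index $j^*$, and its state is $(i,\beta)$-marked.

**The agnostic constraint.** The state whose only letter is $\beta$, in word $i$, has $\mathcal L_p=\frac12-\frac\delta2$ when paired with $j^*$. Hence $\mathrm{Agn}(\mathbf u,j)\ge\frac\delta2(|\mathbf u|-1)$. A good hypothesis thus satisfies $|\mathbf u|\le1+rK/6\le rK/3$, so at most $r/3$ of its words have length $K$.

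**Counting.** If $(\mathbf u,j)$ is good, there is an $(i,\beta)$-marked state $\mathbf v$ with $u_i^-\ge v_i^--4\eta$ and $u_i^+\le v_i^++4\eta$. All endpoints are multiples of $B^{-K}>4\eta$, so $v_i$ is a prefix of $u_i$. Consequently $u_i$ contains the letter $\beta$ or has length $K$.

A hypothesis therefore serves at most $rK+(r/3)B=\frac23|\Omega|$ pairs. Lemma 9 gives $m>d/(512\delta^2)=\Omega(dp^2K^2/\epsilon^2)$. □

### A.4 Proof of Corollary 4

Write $\phi=(\phi_1,\dots,\phi_p)$. By linear independence, there are margins $z_0,\dots,z_p$ whose images $\phi(z_i)$ are affinely independent. Their convex hull contains a cube $v+c_1[0,1]^p$ on which one fixed coordinate is the largest. Relabel that coordinate as $p$.

Take the problem of Theorem 2(a) with parameters $d',\epsilon/c_1,\eta/c_1$, and restrict $\alpha$ to the vertices of $\Delta_N$. The proof in A.2 is unchanged, since all the hypotheses constructed there have $\alpha=e_j$.

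Let the input be $(\xi,s)$, with $s$ uniform on $[0,1]$ and independent of $\xi$, and let the label be $+1$. Split $[0,1]$ into $p+1$ consecutive intervals whose lengths are the barycentric coordinates of $v+c_1\ell(w,\xi)$. Set $h_w(\xi,s)=z_i$ when $s$ is in the interval of index $i$.

The expected loss vector of $h_w$ is $v+c_1\mathcal L(w)$, so Agn and Dist are both multiplied by $c_1$. A learner for the original problem can generate $s$ itself, so the lower bound carries over.

It remains to bound the complexity. Fix the loss index $k$ and the vertex $\alpha=e_j$, and split any sample into four parts according to $(\xi_j,y)$. On each part the loss is a $[0,1]$-valued step function of $s$ with at most $p$ jumps. By Doob's maximal inequality for random signs, such functions contribute $O(p/\sqrt m)$ to (1). By the bounded differences inequality, the maximum over the $pN$ pairs $(k,j)$ adds $O(\sqrt{\ln(pN)/m})$.

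Since $\ln N=O(d'+\ln p)$, the complexity is at most $Cp^2d'$ for an absolute constant $C$. Choose $d'=d/(Cp^2)$. □

### A.5 Proof of Theorem 6

Let $T=(p-1)\lfloor1/(8\eta)\rfloor$ and $\delta=2\epsilon/T$, and use the setting of A.1 with $|\Omega|=1$. Start from $v_0=(\frac14,\dots,\frac14,\frac12)$ and set
$$v_{t+1}=v_t-2\eta e_{k_t}+\delta e_p\qquad(0\le t<T),$$
where $k_t$ cycles through $[p-1]$. All coordinates stay nonnegative.

Consider first the problem with two hypotheses whose loss vectors are the constants $v_0$ and $v_T$. The second has $\mathrm{Agn}=2\epsilon$, so a good rule must have $\Phi(v_0)<\Phi(v_T)$. Hence $\Phi(v_t)<\Phi(v_{t+1})$ for some $t$.

Consider next the problem with a hypothesis $h_0$ of constant loss vector $v_{t+1}$, and hypotheses $h_j$, $j\in[N]$, of loss vector $v_t+(\delta+a\xi_j)e_p$. Both problems have the form (5). Under $\mathcal D_0$ we have $\mathcal L(h_j)=v_{t+1}+2\eta e_{k_t}$. So only $h_0$ is Pareto-optimal, and $\mathrm{Exc}(h_j)=2\eta$ for $j\ge1$.

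Let $E$ be the event that some $\xi_j$ has empirical mean at most $-\theta$. On $E$ we have $\Phi(\widehat{\mathcal L}(h_j))\le\Phi(v_t)<\Phi(v_{t+1})$ for that $j$, so the rule fails.

Suppose that $m\le d/(2048\delta^2)$, and let $\theta'=\min\{1,\sqrt{\ln N_0/(2m)}\}$. Then $\theta'\ge2\theta$. If one coordinate is given mean $-\theta'$, then $E$ is certain when $\theta'=1$. Otherwise, by Hoeffding's inequality, $E$ has probability at least
$$1-e^{-m\theta'^2/8}=1-N_0^{-1/16}>0.4.$$
Applying (6) with bias $\theta'$ gives $\Pr_{\mathcal D_0^m}[E]>0.35>1/4$. So the rule is not Exc-good. □

### A.6 Proof of Lemma 7

It suffices to treat $q\ge q_0$, for an absolute constant $q_0$, since a strategy for $q_0$ also works for smaller $q$. Set
$$M=\lceil(\ln q)^{1/4}\rceil,\qquad\tau=\lceil200\ln q/\ln\ln q\rceil,\qquad T=p\tau.$$

As in Bayesian analyses of adversarial regret [Bubeck et al., 2015], we pass to a prior and sample from it. The game is finite. By the minimax theorem, it suffices to show that against any distribution $\pi$ on legal maps, some legal $x$ wins with probability at least $7/8$. Suppose that this fails for some $\pi$.

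**A random descent.** Draw $f_1,\dots,f_T$ independently from $\pi$, and put $v_t=f_t(v_{t-1})$. For $z$ in the grid $G=\{0,1/q,\dots,1\}^p$, define the set of maps
$$A_t(z)=\{f:\ z\le f(v_{t-1})+Ts\mathbf 1\}.$$
This set is determined by $f_1,\dots,f_{t-1}$.

Let $Z\in G$ be $v_T$ rounded down. For every $t\ge0$ we have $Z\le v_T\le v_t+Ts\mathbf 1$. In particular, $v_T$ is a legal move. It wins against every $f\in\bigcup_tA_t(Z)$. Hence, for every outcome of the draws,
$$f_t\in A_t(Z)\ \text{ for all }t\in[T],\qquad\pi\Big(\bigcup_tA_t(Z)\Big)<\frac78.\tag{7}$$
We show that (7) fails with positive probability.

**Sparse unions.** For each $z\in G$, let $U_0(z)=\emptyset$. Call $t$ an *update* if $\pi(A_t(z)\setminus U_{t-1}(z))\ge1/M$. At an update, set $U_t(z)=U_{t-1}(z)\cup A_t(z)$. Otherwise, set $U_t(z)=U_{t-1}(z)$.

There are at most $M$ updates. The set $U_t(z)$ is determined by $f_1,\dots,f_{t-1}$, and $\pi(A_t(z)\setminus U_t(z))<1/M$ for all $t$.

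**Draws outside the union.** Fix $z$. Given the past, the event $f_t\in A_t(z)\setminus U_t(z)$ has probability at most $1/M$. It therefore occurs at $T/16$ or more times $t$ with probability at most $2^TM^{-T/16}$. For large $q$, this is at most $M^{-T/32}\le q^{-3p/2}$. By a union bound over the $(q+1)^p$ grid points, with probability at least $3/4$,
$$\#\{t:\ f_t\in A_t(z)\setminus U_t(z)\}<T/16\quad\text{for all }z\in G.\tag{8}$$

**Draws inside the union.** Here a union bound over $G$ would cost too much. Instead, fix a nonempty $I\subseteq[T]$ with $|I|\le M$, let $r=\max I$, and fix an integer $r'\in[r,T]$. Condition on $f_1,\dots,f_{r-1}$. Then the family
$$\mathcal U_I=\Big\{\bigcup_{t\in I}A_t(z):\ z\in G\Big\}$$
is fixed, while $f_r,\dots,f_{r'}$ are still i.i.d. from $\pi$.

For each $t$, the sets $A_t(z)$ are preimages of upper orthants of $\mathbb R^p$ under the map $f\mapsto f(v_{t-1})$. Upper orthants have VC dimension $p$. By Sauer's lemma, $\mathcal U_I$ has at most $(e\tau)^{pM}$ traces on any set of at most $T$ points. Symmetrization, Massart's lemma and McDiarmid's inequality now give, with probability at least $1-1/(4T^{M+1})$,
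$$\begin{aligned}
\sup_{U\in\mathcal U_I}\sum_{t=r}^{r'}\big(1_{f_t\in U}-\pi(U)\big)&\le2\sqrt{2TpM\ln(e\tau)}+\sqrt{\tfrac T2\ln(4T^{M+1})}\\
&\le4\sqrt{TpM\ln(e\tau)}.
\end{aligned}$$
The last step uses $\ln(4T^{M+1})\le2M\ln T$ and $\ln T\le p\ln(e\tau)$. There are at most $T^{M+1}$ pairs $(I,r')$, so with probability at least $3/4$ the bound holds for all of them.

For any $z$, the set $U_t(z)$ is empty before the first update. The remaining times split into at most $M$ intervals, each starting at an update. On an interval $[r,r']$, the set $U_t(z)$ is constant and belongs to $\mathcal U_I$, where $I$ is the set of updates up to and including $r$. Summing over the intervals, we obtain for all $z\in G$
$$\sum_{t=1}^T\big(1_{f_t\in U_t(z)}-\pi(U_t(z))\big)\le4T\sqrt{\frac{M^3\ln(e\tau)}\tau}\le\frac T{16}.\tag{9}$$
The last inequality holds for $q\ge q_0$, because $M^3\ln(e\tau)/\tau$ depends only on $q$ and tends to zero.

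**Conclusion.** With probability at least $1/2$, both (8) and (9) hold. Apply them to $z=Z$. By (7), every $f_t$ lies in $U_t(Z)$ or in $A_t(Z)\setminus U_t(Z)$, and $\pi(U_t(Z))<7/8$. Therefore
$$T<\frac{7T}8+\frac T{16}+\frac T{16}=T,$$
a contradiction. □
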